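# A Short Proof of the Optimal Oracle Complexity of Nonsmooth Nonconvex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Tsuchiya, and Yamanishi (2026) proved that a proximal Goldstein stationary point of a Lipschitz function plus a convex regularizer can be found with $O(\delta^{-1}\varepsilon^{-3})$ stochastic gradients or $O(d\delta^{-1}\varepsilon^{-3})$ stochastic function values. Their proof passes from the regret of composite mirror descent to a local gap, and from that gap to stationarity through a constrained minimization. We prove the same guarantees directly, for a restarted proximal gradient method with averaged gradients. The monotonicity of the subdifferential and the expansion of a square show that the objective plus an explicit potential is a supermartingale, and this potential already controls the stationarity residual at the end of each block. The assumptions are unchanged, the guarantee holds for all proximal parameters at once, and the number of queries is no larger, constants included. Each round uses one ordinary proximal step.

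## 1 Introduction

This paper concerns the problem

$$
\min_{x\in\mathbb R^d}\ \Phi(x):=f(x)+h(x),\qquad f(x):=\mathbb E_\xi[F(x,\xi)],
$$

in which $f$ is locally Lipschitz and $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed, and convex. Neither smoothness nor convexity is required of $f$. The target is a $(\gamma,\delta,\varepsilon)$-proximal Goldstein stationary point (PGSP, Definition 3.3), with proximal parameter $\gamma$, radius $\delta$, and tolerance $\varepsilon$.

For $h=0$, the optimal rate is $O(\delta^{-1}\varepsilon^{-3})$ with stochastic gradients (Cutkosky et al., 2023), and function values cost an additional factor of $d$ (Kornowski and Shamir, 2024). The main result of Li et al. (2026, Theorems 4.4 and 4.6) is that both rates persist for general $h$, simultaneously for all $\gamma>0$.

Their proof has three stages. First, the regret theorem of Duchi et al. (2010) is applied to composite mirror descent in a ball around an anchor. Second, a random choice of the next anchor turns the regret bound into a bound on a local gap. Third, the anchor is shifted to the minimizer of a model over the ball, and a Lagrange multiplier argument turns the gap into stationarity at the shifted point.

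However, every ordinary proximal step already produces a subgradient of $h$ at the new iterate. This suggests a question:

> *Can we bound the sum of this subgradient and the averaged gradient directly, and so dispense with all three stages?*

**Table 1.** Query bounds for PGSPs. Logarithmic factors are suppressed in $\widetilde O$.

| Reference | Regularizer | Operation on $h$ | First-order | Zeroth-order |
|---|---|---|---|---|
| Chen et al. (2025) | Convex | Proximal step | – | $O(d^{3/2}\delta^{-1}\varepsilon^{-3})$ |
| Buzaglo and Kornowski (2026) | Indicator | Projection | $\widetilde O(\delta^{-1}\varepsilon^{-3})$ | $\widetilde O(d\delta^{-1}\varepsilon^{-3})$ |
| Li et al. (2026) | Convex | Minimization over a ball | $O(\delta^{-1}\varepsilon^{-3})$ | $O(d\delta^{-1}\varepsilon^{-3})$ |
| **This work** | Convex | Proximal step | $O(\delta^{-1}\varepsilon^{-3})$ | $O(d\delta^{-1}\varepsilon^{-3})$ |

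### 1.1 Contributions of this paper

We show that we can. Let $s$ be a subgradient of $h$ at the current point. A proximal step along a vector $g$ replaces $s$ by a subgradient $s^+$ at the new point, and $\|g+s^+\|\le\|g+s\|$. A potential built from this norm therefore loses nothing when the point moves and the subgradient changes. The arrival of a new stochastic gradient is then handled by expanding a square.

This observation gives a single descent inequality (Lemma 4.1), and summing it proves the first-order bound (Theorem 4.2). The argument needs no regret bound, comparator, gap function, ball constraint, multiplier, or final shift. It imports no convergence result. The zeroth-order bound follows by the usual smoothing (Theorem 4.4).

What we reprove is the oracle complexity theorem, and we attain it with a different algorithm. In the first-order case we use exactly the block length and number of blocks of Li et al. (2026). In the zeroth-order case our blocks are shorter by a constant factor. Their separate results for smooth $f$ are outside our scope.

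## 2 Related work

**Composite optimization.** Liu et al. (2024) defined Goldstein-type stationarity under convex constraints, and Chen et al. (2025) extended it to regularizers. The closest work to ours is Li et al. (2026). We keep their setting, their division into blocks, and their variance estimate for a block average. For indicator functions, Buzaglo and Kornowski (2026) also pass from regret to a local gap. They need only ordinary projections, and they repeat the method logarithmically many times to pass from the gap to stationarity.

Lyapunov analyses of projected or proximal steps with averaged gradients are well established. Ruszczyński (2020) obtains asymptotic convergence for nonsmooth objectives. Mai and Johansson (2020) obtain rates under weak convexity, and Gao et al. (2024) under smoothness.

**Normalized steps and online-to-nonconvex conversion.** Zhang et al. (2020) introduced the combination of normalized momentum steps with a gradient query at a random point of each step. Cutkosky et al. (2023) reached the optimal stochastic rate by letting a restarted online learner choose the steps.

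The square-root form of our potential comes from the minimax strategy of Abernethy et al. (2008) for linear losses on a ball. When $h=0$, our steps are precisely that strategy inside the conversion of Cutkosky et al. (2023). Our contribution is to place the current subgradient of $h$ in the potential, with a quadratic correction under which a proximal step cannot increase it.

## 3 Preliminaries

Norms are Euclidean, $\mathbb B(x,r)$ is the closed ball with center $x$ and radius $r$, and $\partial h$ is the convex subdifferential.

### 3.1 Problem setting

We are given $z_0\in\operatorname{dom}h$ with $\Delta:=\Phi(z_0)-\inf\Phi<\infty$. The two oracle models are those of Li et al. (2026).

**Assumption 3.1 (first-order access).** The gradient $\nabla f$ exists everywhere. There are constants $G>0$ and $\sigma\ge0$ such that, conditionally on the past and on the query point $y$, the answer $g$ satisfies

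$$
\mathbb E[g]=\nabla f(y),\qquad \mathbb E\|g-\nabla f(y)\|^2\le\sigma^2,\qquad \mathbb E\|g\|^2\le G^2 .
$$

It follows that $\|\nabla f\|\le G$, so $f$ is Lipschitz and absolutely continuous on segments. Hence a query at a uniformly random point of the segment $[x,x']$ satisfies

$$
\mathbb E\langle g,x-x'\rangle=\int_0^1\langle\nabla f(x'+\tau(x-x')),x-x'\rangle\,d\tau=f(x)-f(x'). \tag{1}
$$

**Assumption 3.2 (zeroth-order access).** Each $F(\cdot,\xi)$ has a Lipschitz constant $L(\xi)$, and $\mathbb E[L(\xi)^2]\le L_0^2$. We may draw independent samples $\xi$ and evaluate each $F(\cdot,\xi)$ at two points.

### 3.2 Goldstein-type stationarity

Let $\partial f(y)$ be the Clarke subdifferential, which contains $\nabla f(y)$ whenever the gradient exists. The Goldstein subdifferential (Goldstein, 1977) is $\partial_\delta f(x):=\operatorname{conv}\bigcup_{y\in\mathbb B(x,\delta)}\partial f(y)$. For $\gamma>0$, put

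$$
\operatorname{prox}_{\gamma h}(z):=\arg\min_y\Big\{h(y)+\frac{\|y-z\|^2}{2\gamma}\Big\},\qquad
\mathcal G_{\gamma h}(x,g):=\frac{x-\operatorname{prox}_{\gamma h}(x-\gamma g)}{\gamma}.
$$

**Definition 3.3 (Chen et al., 2025).** We call $x$ a $(\gamma,\delta,\varepsilon)$-PGSP when $\min_{g\in\partial_\delta f(x)}\|\mathcal G_{\gamma h}(x,g)\|\le\varepsilon$. A random point is a PGSP in expectation when the mean of this minimum is at most $\varepsilon$.

We need one standard property of proximal steps, which also appears in Li et al. (2026, Lemma B.1).

**Lemma 3.4.** *Let $x^+=\operatorname{prox}_{\gamma h}(x-\gamma g)$ and $s^+=(x-x^+)/\gamma-g$. Then $s^+\in\partial h(x^+)$, and every $s\in\partial h(x)$ satisfies*

$$
\|\mathcal G_{\gamma h}(x,g)\|=\|g+s^+\|\le\|g+s\|.
$$

*Proof.* The inclusion is the optimality condition for $x^+$. Since $\partial h$ is monotone,

$$
0\le\langle s-s^+,x-x^+\rangle=\gamma\langle(g+s)-(g+s^+),\,g+s^+\rangle .
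$$

Apply the Cauchy–Schwarz inequality. ∎

Define $r_\delta(x):=\operatorname{dist}(0,\partial_\delta f(x)+\partial h(x))$. By Lemma 3.4,

$$
\min_{g\in\partial_\delta f(x)}\|\mathcal G_{\gamma h}(x,g)\|\le r_\delta(x)\qquad\text{for all }\gamma>0, \tag{2}
$$

so it is enough to bound $r_\delta$.

## 4 Restarted proximal averaging

### 4.1 Proposed method

Within a block, Algorithm 1 keeps the sum $S_t$ of the stochastic gradients and the subgradient $s_t\in\partial h(x_t)$ supplied by the latest proximal step. The number $P_t$ is an upper bound on $\|S_t+ts_t\|$. It both normalizes the steps and serves as the potential.

> **Algorithm 1.** Restarted proximal averaging
>
> **Require:** point $z_0$, radius $\delta$, moment bound $G$, block length $T$, number of blocks $K$.
>
> Set $D=\delta/(\sqrt2\,T)$. For $k=1,\dots,K$:
>
> 1. Set $x_0=z_{k-1}$, $S_0=0$, and $P_0=G\sqrt T$.
> 2. For $t=1,\dots,T$:
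>    - Set $\eta_t=tD/P_{t-1}$ and $x_t=\operatorname{prox}_{\eta_th}(x_{t-1}-\eta_tS_{t-1}/t)$.
>    - Set $s_t=(x_{t-1}-x_t)/\eta_t-S_{t-1}/t$.
>    - Query $g_t$ at a uniformly random point $y_t\in[x_{t-1},x_t]$, and set $S_t=S_{t-1}+g_t$.
>    - Set $P_t=\sqrt{\|S_t+ts_t\|^2+t\|s_t\|^2+(T-t)G^2}$.
> 3. Set $z_k=x_T$.
>
> **Return:** $z_R$, with $R$ drawn independently and uniformly from $\{1,\dots,K\}$.

The step sizes are well defined because $P_{t-1}\ge G>0$ for $t\le T$.

### 4.2 First-order complexity

Fix a block and condition on the history before it. Write $\mathbb E_t$ for the expectation given everything that precedes the draw of $y_t$. This information determines $P_{t-1}$, $x_t$, and $s_t$.

**Lemma 4.1.** *Under Assumption 3.1, we have $\|x_t-x_{t-1}\|\le\delta/T$ for $2\le t\le T$, and*

$$
\mathbb E_t\big[\Phi(x_t)+DP_t\big]\le\Phi(x_{t-1})+DP_{t-1}\qquad\text{for }1\le t\le T. \tag{3}
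$$

*Proof.* Let

$$
q_t(s):=\|S_t+ts\|^2+t\|s\|^2=\|S_t\|^2+2t\langle S_t,s\rangle+t(t+1)\|s\|^2,
$$

so that $P_t^2=q_t(s_t)+(T-t)G^2$. Here $q_0\equiv0$, and $s_0$ may be any vector. Expanding gives, for every $s$,

$$
q_{t-1}(s)=\tfrac{t-1}{t}\|S_{t-1}+ts\|^2+\tfrac1t\|S_{t-1}\|^2, \tag{4}
$$

$$
q_t(s)-q_{t-1}(s)=2\langle S_{t-1}+ts,\,g_t+s\rangle+\|g_t\|^2. \tag{5}
$$

Put $v_t:=S_{t-1}+ts_t$. The definitions of $s_t$ and $\eta_t$ say that $x_{t-1}-x_t=Dv_t/P_{t-1}$.

For $t\ge2$, Lemma 3.4 with $g=S_{t-1}/t$ and $s=s_{t-1}\in\partial h(x_{t-1})$ gives $\|v_t\|\le\|S_{t-1}+ts_{t-1}\|$. By (4),

$$
\tfrac12\|v_t\|^2\le q_{t-1}(s_t)\le q_{t-1}(s_{t-1})\le P_{t-1}^2. \tag{6}
$$

Thus $\|x_t-x_{t-1}\|\le\sqrt2\,D=\delta/T$, which is the first claim.

The middle inequality of (6) also holds for $t=1$, since $q_0\equiv0$. Combining it with (5) yields

$$
2P_{t-1}(P_t-P_{t-1})\le P_t^2-P_{t-1}^2\le2\langle v_t,g_t+s_t\rangle+\|g_t\|^2-G^2 .
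$$

Multiply by $D/(2P_{t-1})$, take $\mathbb E_t$, and use $\mathbb E_t\|g_t\|^2\le G^2$:

$$
D\,\mathbb E_t[P_t-P_{t-1}]\le\mathbb E_t\langle x_{t-1}-x_t,\,g_t+s_t\rangle\le\Phi(x_{t-1})-\Phi(x_t).
$$

The last step uses (1) for $g_t$ and the subgradient inequality for $s_t\in\partial h(x_t)$. ∎

Summing (3) gives the main theorem.

**Theorem 4.2.** *Under Assumption 3.1, for all $\delta>0$, $K\ge1$, and $T\ge4$, Algorithm 1 satisfies*

$$
\mathbb E[r_\delta(z_R)]\le\frac{\sqrt2\,\Delta}{\delta K}+\frac{2G+\sigma}{\sqrt T}. \tag{7}
$$

*In particular, let $0<\varepsilon\le\min\{G+\sigma,\Delta/\delta\}$, $T=\lceil4(2G+\sigma)^2/\varepsilon^2\rceil$, and $K=\lceil4\Delta/(\delta\varepsilon)\rceil$. Then $z_R$ is a $(\gamma,\delta,\varepsilon)$-PGSP in expectation for all $\gamma>0$, and the number of stochastic gradient queries is*

$$
KT=O\!\left(\frac{\Delta(G+\sigma)^2}{\delta\varepsilon^3}\right).
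$$

The proof of Li et al. (2026, Theorem 4.4) ends with the same right-hand side as (7), with $2$ in place of $\sqrt2$. The dependence on $\delta$ and $\varepsilon$ is optimal already for $h=0$ (Cutkosky et al., 2023).

*Proof.* Consider one block. Since $\Phi$ is bounded below and $P_t\ge0$, inequality (3) shows inductively that $\Phi(x_t)$ and $P_t$ are integrable, and that

$$
\mathbb E\|S_T+Ts_T\|\le\mathbb E[P_T]\le G\sqrt T+\frac{\mathbb E[\Phi(x_0)-\Phi(x_T)]}{D}. \tag{8}
$$

By the step bound in Lemma 4.1, the points $y_2,\dots,y_T$ lie in $\mathbb B(x_T,\delta)$. The first step may be long, so we replace $y_1$ by $x_T$ and set

$$
\widetilde g:=\frac1T\Big(\nabla f(x_T)+\sum_{t=2}^T\nabla f(y_t)\Big)\in\partial_\delta f(x_T).
$$

Then $r_\delta(x_T)\le\|\widetilde g+s_T\|$, and

$$
T(\widetilde g+s_T)=(S_T+Ts_T)+\sum_{t=1}^T\big(\nabla f(y_t)-g_t\big)+\big(\nabla f(x_T)-\nabla f(y_1)\big).
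$$

The middle term is a sum of martingale differences. These are orthogonal in $L^2$, so its expected norm is at most $\sigma\sqrt T$. The last term has norm at most $2G\le G\sqrt T$. With (8) and $DT=\delta/\sqrt2$, block $k$ therefore satisfies

$$
\mathbb E[r_\delta(z_k)]\le\frac{\sqrt2}{\delta}\,\mathbb E[\Phi(z_{k-1})-\Phi(z_k)]+\frac{2G+\sigma}{\sqrt T}.
$$

Averaging over $k$ telescopes the objective values and proves (7).

For the stated parameters, $T\ge4$ and each term of (7) is at most $\varepsilon/2$, so (2) gives the PGSP guarantee. The arguments of both ceilings are at least $1$, which gives the query bound. ∎

### 4.3 Zeroth-order complexity

We use the smoothing reduction of Kornowski and Shamir (2024), as do Li et al. (2026). Let $u$ and $w$ be uniform on the unit ball and the unit sphere, respectively, and independent of $\xi$. For $\rho>0$, define

$$
f_\rho(y):=\mathbb E[f(y+\rho u)],\qquad
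\widehat g(y):=\frac d{2\rho}\big(F(y+\rho w,\xi)-F(y-\rho w,\xi)\big)\,w .
$$

Up to its constant, the next lemma is Lemmas 4 and 7 of Kornowski and Shamir (2024), which build on Shamir (2017) and Lin et al. (2022). Appendix A proves it and the theorem that follows.

**Lemma 4.3.** *Under Assumption 3.2, the oracle $\widehat g$ satisfies Assumption 3.1 for $f_\rho$ with $G=\sigma=\sqrt{2d}\,L_0$. Moreover, $|f_\rho-f|\le\rho L_0$, and $\partial_\nu f_\rho(x)\subseteq\partial_{\nu+\rho}f(x)$ for all $x$ and all $\nu\ge0$.*

**Theorem 4.4.** *Under Assumption 3.2, let $\delta>0$ and $0<\varepsilon\le L_0$. Run Algorithm 1 with radius $2\delta/3$ and oracle $\widehat g$, where*

$$
\rho=\frac\delta3,\qquad G=\sqrt{2d}\,L_0,\qquad T=\Big\lceil\frac{72\,dL_0^2}{\varepsilon^2}\Big\rceil,\qquad K=\Big\lceil\frac{6(\Delta+\delta L_0)}{\delta\varepsilon}\Big\rceil .
$$

*Then $z_R$ is a $(\gamma,\delta,\varepsilon)$-PGSP of $f+h$ in expectation for all $\gamma>0$, and the number of function-value queries is*

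$$
2KT=O\!\left(\frac{dL_0^2(\Delta+\delta L_0)}{\delta\varepsilon^3}\right).
$$

This is the guarantee of Li et al. (2026, Theorem 4.6), with the same $K$ and with $72$ in place of $576\sqrt{2\pi}$ in $T$.

## Appendix A. Deferred proofs for Section 4.3

We use three classical facts.

1. For Lipschitz $f$, the function $f_\rho$ is continuously differentiable, with $\nabla f_\rho(y)=\mathbb E[\nabla f(y+\rho u)]=\frac d\rho\,\mathbb E[f(y+\rho w)w]$. The first formula follows from Rademacher's theorem and dominated convergence. The second is Lemma 2.1 of Flaxman et al. (2005).
2. The Clarke subdifferential of a Lipschitz function is bounded and has closed graph, so $\partial_\rho f(y)$ is compact. For a continuously differentiable function, the Clarke subdifferential consists of the gradient alone (Clarke, 1990).
3. For $d\ge2$, an $L$-Lipschitz function $\psi$ with mean zero on the unit sphere satisfies $\mathbb E[\psi(w)^2]\le L^2/(d-1)$. This is the Poincaré inequality; see Bobkov et al. (2015, (1.1)). Its use for two-point estimators follows Akhavan et al. (2024).

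*Proof of Lemma 4.3.* Since $\mathbb E[L(\xi)]\le L_0$, the function $f$ is $L_0$-Lipschitz, and so $|f_\rho-f|\le\rho L_0$. Fact 1 and the symmetry $w\mapsto-w$ give $\mathbb E[\widehat g(y)]=\nabla f_\rho(y)$.

For fixed $\xi$, the function $\psi(w):=\big(F(y+\rho w,\xi)-F(y-\rho w,\xi)\big)/(2\rho)$ is odd and $L(\xi)$-Lipschitz, and $\|\widehat g(y)\|=d\,|\psi(w)|$. For $d\ge2$, Fact 3 gives

$$
\mathbb E\|\widehat g(y)\|^2\le\frac{d^2L_0^2}{d-1}\le2dL_0^2 .
$$

For $d=1$, the bound $2dL_0^2$ follows from $|\psi|\le L(\xi)$. The variance is at most the second moment, so Assumption 3.1 holds as claimed.

Finally, by Facts 1 and 2, $\nabla f_\rho(y)$ is an average of elements of the compact convex set $\partial_\rho f(y)$, and hence belongs to it. For $y\in\mathbb B(x,\nu)$, this set lies in $\partial_{\nu+\rho}f(x)$. Taking the convex hull over such $y$ proves the inclusion. ∎

*Proof of Theorem 4.4.* By Lemma 4.3, the initial gap of $f_\rho+h$ is at most $\Delta+2\rho L_0\le\Delta+\delta L_0$, and $\partial_{2\delta/3}f_\rho(x)\subseteq\partial_\delta f(x)$. Also $T\ge72$, because $\varepsilon\le L_0$. Applying (7) to $f_\rho+h$ with radius $2\delta/3$ therefore bounds the residual of $f+h$:

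$$
\mathbb E[r_\delta(z_R)]\le\frac{3\sqrt2\,(\Delta+\delta L_0)}{2\delta K}+\frac{3\sqrt{2d}\,L_0}{\sqrt T}\le\frac\varepsilon2+\frac\varepsilon2 .
$$

The PGSP guarantee follows from (2). Each round evaluates $F$ twice, and the arguments of both ceilings are at least $1$, which gives the query bound. ∎
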